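# The Limit of Cluster Stability under the Laplace Mechanism

Claude

*Autonomous unpublished manuscript*

***Abstract*—Noise that protects a load profile may also move it into the wrong cluster. Wang, Luo and Wu gave a lower bound on the probability that a consumer keeps its cluster and asked for a tighter one. We determine how high this probability can be. For $K$ clusters inside an $\ell_1$ ball of given radius, we find the exact maximum of the cluster-averaged stability under Laplace noise, for every $K$ and every noise level. The maximum is taken over all datasets, dimensions and assignment rules, and is attained by vertices of a cross-polytope. This solves the Laplace counterpart of the weak simplex problem. When the noise is instead calibrated to make any two profiles $\epsilon$-indistinguishable, the same dataset is optimal up to an error that vanishes as $K\to\infty$, uniformly in $\epsilon$. A fixed stability level then costs $\epsilon=2\ln K+O(1)$ on the best dataset, about twice the cost of randomized response. No symmetric log-concave additive noise avoids this factor of two.**

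***Index Terms*—Cluster Stability, Differential Privacy, Laplace Mechanism, Signal Design.**

## I. Introduction

System operators group consumers by their daily load profiles in order to design tariffs and demand response programs. Under differential privacy (DP), the operator sees each profile only after noise has been injected, so some consumers are placed in the wrong group.

Wang, Luo and Wu [1] call the probability of staying in the original cluster the *cluster stability*. For Laplace noise of scale $\lambda$ on $T$ time slots, they give a lower bound of the form $C_0\lambda^{-T+1}e^{-C/\lambda}$. They leave open how much it can be tightened and whether their conclusions extend to other mechanisms.

We find the ceiling that any improved guarantee must respect, even if the data, the granularity and the assignment rule are all chosen in its favor.

- If the profiles lie within $\ell_1$ distance $R$ of a baseline, Theorem 1 gives the exact largest average stability. For $K\ge4$ it also identifies the extremal profiles.
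- If the sensitivity bounds the $\ell_1$ distance between any two profiles, Theorem 2 gives the largest average stability within a factor of 1.8 for every $K$, and up to an additive $o(1)$ as $K\to\infty$.
- Under the same pairwise privacy requirement, Theorem 3 caps the average stability at $e^{\epsilon/2}/K$ for every symmetric log-concave additive noise. An example shows that symmetry is needed.

### A. Related Works

Two lines of research are relevant. The first concerns classification from private data. Cluster interchanges under Laplace noise are observed in [1], [2], and a private k-means algorithm for meter data is given in [3]. If all $K$ inputs are neighbors, an $\epsilon$-DP mechanism lets one identify a uniform input with probability at most $e^\epsilon/(e^\epsilon+K-1)$, which randomized response attains [4]. For Laplace noise, two scalar inputs are treated exactly in [5]. Particular encodings followed by Laplace noise are known to be suboptimal [6], [7]. Our bounds cover all deterministic encodings.

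The closest earlier bound tests each input against a common baseline [8]. With $a=R/\lambda$, it caps the success probability at $e^a/K$ if $K\ge2e^a$, and at $1-Ke^{-a}/4$ otherwise. This is exact for $K=2$. For fixed $K\ge3$ and $a\to\infty$, Theorem 1 shows that the least error has order $ae^{-a}$, so that bound misses an unbounded factor.

The second line is signal design. The weak simplex conjecture asserts that the regular simplex is the best set of $K$ equal-energy signals in Gaussian noise. Mulgund [9] proved it in 2026, and Su *et al.* [10] settled the equality cases. We know of no earlier solution for Laplace noise under an $\ell_1$ constraint, where both the optimizer and the proof are different.

We borrow several standard tools: Harris's inequality [11], padding signals to equal norm (as in [9]), and the martingale representation behind Cover's prediction lemma [12]. Theorem 3 adapts the Brunn–Minkowski proof of the isodiametric inequality [13].

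Section II sets up the model, and Section III states the results. Section IV evaluates them numerically, and Section V concludes. The proofs of the theorems are in the Appendix.

## II. Measuring Stability for Behavior Analysis

### A. Overview of the Model

A dataset is a finite set of profiles in $\mathbb R^T$, split into $K\ge2$ nonempty clusters $C_1,\dots,C_K$. A consumer with profile $\mathbf d$ reports $\mathbf d+\mathbf n$, where the noise $\mathbf n$ has density $f$.

An *assignment rule* is a measurable map $\mathcal A:\mathbb R^T\to\{1,\dots,K\}$, fixed before the noise is drawn. It may depend on the noiseless dataset. The nearest-center rule of k-means is one example, with or without the normalization used in [1].

**Definition 1.** The *average stability* is

$$\bar S=\frac1K\sum_{i=1}^K\frac1{|C_i|}\sum_{\mathbf d\in C_i}\Pr\big(\mathcal A(\mathbf d+\mathbf n)=i\big).\tag{1}$$

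All clusters have equal weight. In particular, a guarantee that holds for every consumer cannot exceed $\bar S$.

### B. Stability versus Identification

For profiles $\mathbf d_1,\dots,\mathbf d_K$, let

$$W=\int_{\mathbb R^T}\max_i f(\mathbf y-\mathbf d_i)\,d\mathbf y.\tag{2}$$

The regions $\mathcal A^{-1}(i)$ are disjoint, so $\sum_i\Pr(\mathcal A(\mathbf d_i+\mathbf n)=i)\le W$. Equality holds for a maximum likelihood rule. Drawing each $\mathbf d_i$ uniformly from $C_i$ gives

$$\bar S\le \mathbb E[W]/K.\tag{3}$$

It therefore suffices to bound $W$ for $K$ arbitrary points. Since the points and the dimension are arbitrary, the bounds also apply when a change of granularity or another deterministic feature map precedes the noise.

## III. Main Results

### A. Revisit the Laplace Mechanism

The Laplace mechanism [14] uses the density

$$f(\mathbf y)=(2\lambda)^{-T}e^{-\|\mathbf y\|_1/\lambda}.\tag{4}$$

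It achieves $\epsilon$-DP when $\lambda=\Delta/\epsilon$ and neighboring profiles are within $\ell_1$ distance $\Delta$. We consider two choices of neighbors.

**Assumption 1 (baseline).** There are $\mathbf b\in\mathbb R^T$ and $R>0$ such that $\|\mathbf d-\mathbf b\|_1\le R$ for every profile $\mathbf d$.

**Assumption 2 (pairwise).** Any two profiles satisfy $\|\mathbf d-\mathbf d'\|_1\le\epsilon\lambda$, where $\epsilon>0$.

**Remark:** Under Assumption 1, each report is $(R/\lambda)$-indistinguishable from a report of the baseline. Assumption 2 is our reading, for whole daily profiles, of the proposal in [1] to calibrate the sensitivity by differences between load patterns. It gives local $\epsilon$-DP on the set of profiles.

### B. An Extremal Dataset

Let $T\ge\lceil K/2\rceil$, and let $\mathbf e_j$ be the unit vectors. The *cross-polytope dataset* consists of the first $K$ profiles of the list

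$$\mathbf b+R\mathbf e_1,\quad\mathbf b-R\mathbf e_1,\quad\mathbf b+R\mathbf e_2,\quad\mathbf b-R\mathbf e_2,\quad\dots\tag{5}$$

Each profile is its own cluster, which is the optimal k-means clustering. All loads are positive if the entries of $\mathbf b$ exceed $R$.

Put $a=R/\lambda$ and write the report as $\mathbf b+\lambda\mathbf y$. The likelihood ratio of $\mathbf b\pm R\mathbf e_j$ against $\mathbf b$ is $\exp(2\min\{(\pm y_j)_+,a\}-a)$. The Euclidean nearest center maximizes $\pm y_j$, so it is a maximum likelihood choice.

Under the baseline, the largest ratio is $\exp(2\min\{M,a\}-a)$. Here $M$ is the maximum of $\lfloor K/2\rfloor$ or $\lceil K/2\rceil$ independent standard exponentials, each case having probability $1/2$. Taking expectations shows that the average stability equals

$$S_K(a)=\frac{e^a}{K}\left(1-\int_0^ae^{2(u-a)}\Big[(1-e^{-u})^{\lfloor K/2\rfloor}+(1-e^{-u})^{\lceil K/2\rceil}\Big]du\right).\tag{6}$$

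For example, $S_3(a)=1-\frac{2+a}3e^{-a}$ and $S_4(a)=1-\frac{3+2a}4e^{-a}$.

### C. Characterization of the Best Stability

**Theorem 1.** Under Assumption 1 and Laplace noise of any scale $\lambda>0$, every dataset and every assignment rule satisfy

$$\bar S\le S_K(R/\lambda).\tag{7}$$

If $T\ge\lceil K/2\rceil$, the cross-polytope dataset with the Euclidean nearest-center rule attains equality. If $K\ge4$ and equality holds, then any $K$ profiles, one from each cluster, form the configuration (5), up to relabeling and a signed permutation of the $\mathbf e_j$.

Thus one dataset is optimal at all noise levels. Expanding (6) for fixed $K\ge3$ gives the least possible interchange probability:

$$1-S_K(a)\sim\frac{\lfloor (K-1)^2/4\rfloor}{K}\,ae^{-a}\qquad(a\to\infty).$$

**Remark:** The density of each report is at least $e^{-R/\lambda}$ times that of the baseline, so $\bar S\ge e^{-R/\lambda}/K$. Hence $\bar S\to1/K$ as $\lambda\to\infty$. The polynomial decay to zero in [1] is a feature of that lower bound and is not shared by the average stability.

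We turn to Assumption 2. Let $S_K^*(\epsilon)$ be the supremum of $\bar S$ under this assumption and Laplace noise, over all $T$, datasets and rules. Taking $R=\epsilon\lambda/2$ in (5) gives $S_K^*(\epsilon)\ge S_K(\epsilon/2)$.

The reverse inequality does not follow from Theorem 1. For instance, four alternate vertices of the cube $\{\pm1\}^3$ have $\ell_1$ diameter 4 but lie in no ball of radius below 3. Define

$$\Theta(\kappa)=\frac1\kappa\int_0^1\left(1-e^{-\kappa/(2\sqrt z)}\right)dz.\tag{8}$$

This function is continuous and decreases strictly from 1 to 0 on $(0,\infty)$.

**Theorem 2.** For all $K\ge2$ and $\epsilon>0$, with $\kappa=Ke^{-\epsilon/2}$,

$$\Theta(\kappa)\le S_K(\epsilon/2)\le S_K^*(\epsilon)\le\min\left\{\frac1\kappa,\ \Theta(\kappa)+4e^{-\sqrt{\ln K}/16}\right\}.\tag{9}$$

Consequently, for a fixed target $s\in(0,1)$ and $K\to\infty$, the least budget with which the Laplace mechanism reaches $\bar S\ge s$ on some dataset is

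$$\epsilon=2\ln K-2\ln\Theta^{-1}(s)+o(1).$$

Randomized response on the cluster label needs only $\ln K+\ln\frac s{1-s}+o(1)$, on every dataset.

**Remark:** The additive error in (9) is useful only asymptotically. For moderate $K$ one should use the bound $\min\{1,1/\kappa\}$. Since $\Theta$ decreases and $\kappa\Theta(\kappa)$ increases, this bound exceeds the optimum by a factor of at most $1/\Theta(1)<1.8$, where $\Theta(1)=0.556\ldots$.

The loss of half the budget is shared by a large family of mechanisms.

**Theorem 3.** Let the noise density $f$ be even and log-concave. Suppose that $f(\mathbf y-\mathbf d)\le e^\epsilon f(\mathbf y-\mathbf d')$ for almost every $\mathbf y$ and all profiles $\mathbf d,\mathbf d'$. Then every assignment rule satisfies

$$\bar S\le e^{\epsilon/2}/K.\tag{10}$$

Evenness cannot be dropped. There are datasets and log-concave noises that satisfy the same privacy condition with $\epsilon=(1+o(1))\ln K$, and for which the nearest-center rule has $\bar S\to1$ as $K\to\infty$.

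## IV. Numerical Studies and Practical Discussion

### A. Numerical Studies

We evaluate the formulas at $K=15$, the number of clusters in [1]. No field data are used. The extremal dataset needs 8 of the 48 time slots available there. The table shows average stability under pairwise $\epsilon$-DP.

| $\epsilon$ | Laplace, dataset (5) | Upper bound (10) | Randomized response |
|---|---|---|---|
| 1 | 0.110 | 0.110 | 0.163 |
| 2 | 0.180 | 0.181 | 0.345 |
| 3 | 0.280 | 0.299 | 0.589 |
| 4 | 0.401 | 0.493 | 0.796 |

We also have $S_{15}(4.8)\approx0.894$. Under Assumption 1, an average stability of 90% therefore requires $\lambda<R/4.8$, whatever the data.

### B. Discussion about the Practical Implications

An operator can use these bounds to rule out a design before collecting any data. With 15 clusters and pairwise $\epsilon=4$, Laplace noise misassigns more than half of the consumers of some cluster in expectation. Neither a different granularity nor a better classifier can prevent this.

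If the centers are public and only the label is needed, consumers do better by computing the label themselves and reporting it through randomized response.

## V. Conclusion

For profiles in an $\ell_1$ ball, the cross-polytope maximizes the average cluster stability under Laplace noise, for every $K$ and every noise level. Under pairwise calibration it is asymptotically optimal. We have not proved that $S_K^*(\epsilon)=S_K(\epsilon/2)$ for every finite $K$, and we leave this open. The exact optimum for $T<\lceil K/2\rceil$ is also not determined here.

## Appendix

In Appendices A and B we rescale so that $\lambda=1$. We write $n_j=\sigma_jE_j$, where the $\sigma_j$ are uniform signs and the $E_j$ are standard exponentials, all independent.

We use Harris's inequality in the following form [11]: if the events $D_i$ are decreasing in a family of independent real random variables, then $\Pr(\bigcap_iD_i)\ge\prod_i\Pr(D_i)$.

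### A. Proof for Theorem 1

Attainment was shown in Section III-B. Put $\mathbf x_i=\mathbf d_i-\mathbf b$, so that $\|\mathbf x_i\|_1\le a$. By (3), we must show that $W\le KS_K(a)$.

Append $K$ coordinates, giving $\mathbf x_i$ the entry $a-\|\mathbf x_i\|_1$ in the $i$th of them and zero in the others. This cannot decrease $W$, because a rule may ignore the new coordinates. So we assume $\|\mathbf x_i\|_1=a$.

The plan is to bound $W$ by a sum with one term per profile, and then to maximize each term.

*Step 1: Conditioning on the signs.* For $\|\mathbf x\|_1=a$, call $j$ *aligned* if $\sigma_jx_j>0$. Define

$$U_{\mathbf x}=\sum_{j\text{ aligned}}\min\{E_j,|x_j|\},\qquad B_{\mathbf x}=\sum_{j\text{ aligned}}|x_j|.$$

The difference $|n_j|-|n_j-x_j|$ equals $2\min\{E_j,|x_j|\}-|x_j|$ for aligned $j$, and $-|x_j|$ otherwise. Therefore $f(\mathbf n-\mathbf x)/f(\mathbf n)=e^{2U_{\mathbf x}-a}$. It follows that $\mathbb Ee^{2U_{\mathbf x}}=e^a$ and

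$$e^aW=1+\int_0^a2e^{2u}\Pr\big(\max_iU_{\mathbf x_i}>u\big)\,du.\tag{11}$$

Let $p_{\mathbf x}(u)=\Pr(U_{\mathbf x}>u\mid\sigma)$. Given $\sigma$, each $U_{\mathbf x}$ is nondecreasing in the $E_j$. Harris's inequality gives

$$\Pr\big(\max_iU_{\mathbf x_i}>u\mid\sigma\big)\le1-\prod_i\big(1-p_{\mathbf x_i}(u)\big).\tag{12}$$

For $u>0$, these probabilities avoid the interval $(0,e^{-u})$:

$$p_{\mathbf x}(u)=0\ \text{ if }u\ge B_{\mathbf x},\qquad p_{\mathbf x}(u)\ge e^{-u}\ \text{ if }u<B_{\mathbf x}.\tag{13}$$

The first claim holds because $U_{\mathbf x}\le B_{\mathbf x}$. For the second, split $u=\sum u_j$ over the aligned coordinates with $0\le u_j<|x_j|$. The event that $E_j>u_j$ for all these $j$ has probability $e^{-u}$ and implies $U_{\mathbf x}>u$.

If at least two coordinates are aligned, different splittings give different events. In that case $e^{-u}<p_{\mathbf x}(u)<1$ for $0<u<B_{\mathbf x}$.

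*Step 2: Separating the profiles.*

**Lemma 1.** Let $m\ge1$ be an integer, let $0<q<1$, and put $F=1-q$. Define

$$\phi(p)=(F^m+mqF^{m-1})\,p-mq^2F^{m-1}\,\mathbf 1_{\{p>0\}}.$$

If $p_1,\dots,p_K\in\{0\}\cup[q,1]$, then

$$1-\prod_i(1-p_i)\le1-F^m(1+mq)+\sum_i\phi(p_i).\tag{14}$$

If $m\ge2$ and some $p_i\in(q,1)$, the inequality is strict. If $N$ of the $p_i$ equal $q$ and the rest vanish, equality holds exactly when $N\in\{m,m+1\}$.

*Proof.* Fix the set of $N$ indices with $p_i>0$. The right side minus the left side is affine in each of these variables on $[q,1]$. It is therefore a convex combination of its values on $\{q,1\}^N$. Note that $\phi(q)=qF^m$ and $\phi(1)=F^m(1+mq)$ are positive.

At a vertex with some $p_i=1$, the left side is 1 and the right side is at least 1. Equality requires $N=1$.

At the vertex $(q,\dots,q)$, the difference is

$$F^m\big[(1-q)^{N-m}-1+(N-m)q\big].$$

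By Bernoulli's inequality for integer exponents, this is nonnegative and vanishes only for $N-m\in\{0,1\}$.

Finally, suppose that equality holds with some $p_i\in(q,1)$. A vertex with $p_i=1$ has positive weight, so $N=1$. The vertex $p_i=q$ also has positive weight, so $m=1$. ∎

*Step 3: Optimizing one profile.*

**Lemma 2.** For $\|\mathbf x\|_1=a$ and $0\le c\le a$,

$$\psi_c(\mathbf x):=\mathbb E\big(e^{2U_{\mathbf x}}-e^{2c}\big)_+-2e^c\,\mathbb E(B_{\mathbf x}-c)_+\le e^a-e^c(1+a-c).\tag{15}$$

Equality holds for $\mathbf x=a\mathbf e_1$.

*Proof.* For $\mathbf x=a\mathbf e_1$, the two expectations are $e^a-e^c$ and $(a-c)/2$, which gives equality.

For general $\mathbf x$ and all real $c$, put $\omega(c)=\min\{1,e^c\}$ and

$$\begin{aligned}g(c)&=e^{-c}\,\mathbb E\min\{e^{2U_{\mathbf x}},e^{2c}\},\\ t(c)&=(a-c)_++(-c)_+-2\,\mathbb E(B_{\mathbf x}-c)_+,\\ \eta_a(c)&=\omega(c)+\omega(a-c)-1.\end{aligned}$$

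Thus $\eta_a(c)$ equals $e^c$ for $c<0$, equals 1 on $[0,a]$, and equals $e^{a-c}$ for $c>a$. Since $B_{\mathbf x}\in[0,a]$ has mean $a/2$, convexity gives $t\ge0$. We claim that

$$g\ge\eta_a+t\quad\text{on }\mathbb R.\tag{16}$$

We use induction on the number of coordinates. With no coordinates, $a=0$, $t=0$ and $g(c)=e^{-|c|}=\eta_0(c)$.

Now append a coordinate of magnitude $s$, and denote the new functions by $\tilde g$ and $\tilde t$. The variable $U_{\mathbf x}$ gains an independent summand $D$, equal to $0$ or to $\min\{E,s\}$ with probability $1/2$ each. Hence

$$\tilde g(c)=\mathbb E\big[e^Dg(c-D)\big]=\frac12\Big[g(c)+g(c-s)+\int_{c-s}^cg\Big]=:(\mathcal Tg)(c).$$

Let $k(c)$ be the length of $[c-s,c]\cap[0,a]$, that is,

$$k(c)=(a+s-c)_++(-c)_+-(a-c)_+-(s-c)_+.$$

The variable $B_{\mathbf x}$ gains $0$ or $s$ with probability $1/2$ each, so

$$\tilde t(c)=\tfrac12\big[t(c)+t(c-s)+k(c)\big].$$

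Integrating $\eta_a$ over its three pieces gives

$$\int_{c-s}^c\eta_a=\big[\omega(c)-\omega(c-s)\big]+k(c)+\big[\omega(a+s-c)-\omega(a-c)\big].$$

Therefore $\mathcal T\eta_a=\eta_{a+s}+k/2$. Since $\mathcal T$ is linear and preserves order,

$$\tilde g(c)\ge\mathcal T(\eta_a+t)(c)=\eta_{a+s}(c)+\tilde t(c)+\frac12\int_{c-s}^ct\ \ge\ \eta_{a+s}(c)+\tilde t(c).$$

This proves (16). For $0\le c\le a$, it reads $g(c)+2\mathbb E(B_{\mathbf x}-c)_+\ge1+a-c$. Because $\mathbb Ee^{2U_{\mathbf x}}=e^a$, we also have

$$\psi_c(\mathbf x)=e^a-e^c\big[g(c)+2\,\mathbb E(B_{\mathbf x}-c)_+\big],$$

and (15) follows. ∎

*Step 4: Combining the lemmas.* Take $m=\lfloor K/2\rfloor$, $q=e^{-u}$ and $F=1-e^{-u}$. Write $\phi_u$ for the function in Lemma 1, and put $G(u)=F^m+mqF^{m-1}$.

For $m\ge2$ we have $G(0)=0$ and $G'=m(m-1)q^2F^{m-2}\ge0$. For $m=1$ we have $G\equiv1$, and we take $dG$ to be the unit mass at 0. In both cases $dG$ is a nonnegative measure with

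$$\int_{[0,u]}dG(c)=G(u),\qquad\int_{[0,u]}e^c\,dG(c)=mF^{m-1}.$$

Consequently,

$$\phi_u(p)=\int_{[0,u]}\big(p-e^{c-2u}\mathbf 1_{\{p>0\}}\big)\,dG(c).$$

By (13) and Fubini's theorem,

$$\Psi(\mathbf x):=\mathbb E\int_0^a2e^{2u}\phi_u\big(p_{\mathbf x}(u)\big)\,du=\int_{[0,a]}\psi_c(\mathbf x)\,dG(c).$$

Lemma 2 now gives

$$\Psi(\mathbf x)\le\Psi(a\mathbf e_1)=\int_0^ae^{2u}qF^m\,du.$$

Together with (11)–(14), this yields

$$e^aW\le1+\int_0^a2e^{2u}\Big[1-F^m+\Big(\frac K2-m\Big)qF^m\Big]du.$$

For both parities of $K$, the bracket equals $1-\frac12(F^{\lfloor K/2\rfloor}+F^{\lceil K/2\rceil})$. The right side is therefore $e^aKS_K(a)$, which proves (7).

*Step 5: Equality.* Let $K\ge4$ and suppose that equality holds in (7). For every choice of representatives, (12) and (14) are then equalities for every $\sigma$ and almost every $u\in(0,a)$.

If a padded $\mathbf x_i$ had two nonzero entries, aligning both would make (14) strict for small $u$. So every padded vector has the form $\pm a\mathbf e_j$. These vectors are distinct, since a repeated one makes (12) strict. The number of vectors with an aligned coordinate must always be $m$ or $m+1$, so at most one vector lacks its opposite.

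It remains to undo the padding. It can only have changed the unpaired vector, and only if that vector was originally zero. In that case padding replaced the constant likelihood ratio 1 by a ratio of mean 1 that is independent of the others and has atoms at $e^{\pm a}$. With positive probability, the maximum of the other ratios lies strictly between these atoms. By Jensen's inequality, padding then increased $W$ strictly, which contradicts the optimality of the original configuration. ∎

### B. Proof for Theorem 2

Put $a=\epsilon/2$, so that $\kappa=Ke^{-a}$. With $q=e^{-u}$, the bracket in (6) is at most $2e^{-Kq/2}$. Substituting $z=e^{2(u-a)}$ gives $S_K(a)\ge\Theta(\kappa)$.

For $v\ge0$ we have $v-1+e^{-v}\le\min\{v,v^2/2\}\le v^{3/2}/\sqrt2$. Inserting this into (8) gives

$$\Theta(\kappa)\ge1-\sqrt\kappa.\tag{17}$$

By (3), it remains to bound $W/K$ for points with $\|\mathbf x_i-\mathbf x_k\|_1\le2a$.

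*Step 1: A baseline that depends on earlier signs.* Let $h(\sigma)=\max_i\langle\sigma,\mathbf x_i\rangle$. Since $h(\sigma)+h(-\sigma)\le2a$, we have $\mathbb Eh\le a$. Revealing the signs one at a time gives

$$h(\sigma)=\mathbb Eh+\sum_j\sigma_jo_j,$$

where $o_j$ depends only on $\sigma_1,\dots,\sigma_{j-1}$.

Define $Y_j=o_j+\sigma_jE_j$. The signs can be recovered successively as $\sigma_j=\operatorname{sgn}(Y_j-o_j)$. Hence $(\sigma,E)\mapsto\mathbf Y$ is a bijection onto $\mathbb R^T$ up to null sets, and the density of $\mathbf Y$ at its realized value is $f(\mathbf n)$.

Set $\xi_{ij}=x_{ij}-o_j$ and $L_i=f(\mathbf Y-\mathbf x_i)/f(\mathbf n)$. Then $\mathbb EL_i=1$ and $W=\mathbb E\max_iL_i$. Moreover,

$$L_i=\exp\Big(\ell_i-2\sum_{j:\,\sigma_j\xi_{ij}>0}(|\xi_{ij}|-E_j)_+\Big),\tag{18}$$

where

$$\ell_i=\sum_j\sigma_j\xi_{ij}=\langle\sigma,\mathbf x_i\rangle-h(\sigma)+\mathbb Eh\le a.$$

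In particular, $W\le e^a$, which is the bound $1/\kappa$ in (9).

Fix $H\ge2$. Let $J_i$ be the event that $\sigma_j\xi_{ij}\ge H$ for some $j$. It depends only on $\sigma$.

*Step 2: No large aligned coordinate.* Put $\delta=1/(4H)$. The variable $L_i^2e^{-(1-\delta)\ell_i}\mathbf 1_{J_i^c}$ is a product of one factor per coordinate. Condition on the coordinates before $j$, and put $s=|\xi_{ij}|$. If $s\ge H$, the $j$th factor has mean $\frac12e^{-(1+\delta)s}\le1$. If $s<H$, its mean is

$$\chi(s)=\tfrac23e^{\delta s}-\tfrac16e^{-(3-\delta)s}+\tfrac12e^{-(1+\delta)s}.$$

The function $e^{(1+\delta)s}\chi'(s)$ is convex and vanishes at 0, so once positive it stays positive. Thus $\chi$ attains its maximum on $[0,H]$ at an endpoint. We have $\chi(0)=1$ and $\chi(H)\le\frac23e^{1/4}+\frac12e^{-2}<1$.

The product therefore has mean at most 1. Since $\ell_i\le a$, we get $\mathbb E[L_i^2\mathbf 1_{J_i^c}]\le e^{(1-\delta)a}$. Hence

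$$\frac1K\,\mathbb E\max_iL_i\mathbf 1_{J_i^c}\le\frac1K\Big(\sum_i\mathbb E[L_i^2\mathbf 1_{J_i^c}]\Big)^{1/2}\le\kappa^{-1/2}e^{-a/(8H)}.\tag{19}$$

*Step 3: A large aligned coordinate.* Let $Z_i=e^{-a}L_i\mathbf 1_{J_i}\in[0,1]$. Given $\sigma\in J_i$, choose $j$ with $s=\sigma_j\xi_{ij}\ge H$. By (18), $Z_i=Ve^{-2(s-E_j)_+}$, where $V\le1$ is conditionally independent of $E_j$. For $0<z<1$,

$$p_i(z):=\Pr(Z_i>z\mid\sigma)\le\pi_i(z):=e^{-s}\,\mathbb E\big[\sqrt{V/z}\;\mathbf 1_{\{z<V\}}\mid\sigma\big].$$

Outside $J_i$, set $p_i=\pi_i=0$. On $J_i$ we have

$$\int_0^1\pi_i=2e^{-s}\,\mathbb E[V\mid\sigma],\qquad\mathbb E[Z_i\mid\sigma]=(2e^{-s}-e^{-2s})\,\mathbb E[V\mid\sigma].$$

Put $\Pi=\sum_i\mathbb E\pi_i$. Since $\sum_i\mathbb EZ_i\le\kappa$, we obtain

$$\int_0^1\Pi\le(1+e^{-H})\kappa,\qquad\sqrt z\,\Pi(z)\text{ is nonincreasing}.\tag{20}$$

For $z\ge e^{-H}$, every $p_i(z)$ is at most $e^{-H/2}$. Harris's inequality and the bound $0\le e^{-p}-(1-p)\le p^2/2$ give

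$$\Pr(\max_iZ_i>z\mid\sigma)\le1-\prod_i(1-p_i)\le1-e^{-\sum_i\pi_i}+\tfrac12e^{-H/2}\sum_i\pi_i.$$

Average over $\sigma$ using Jensen's inequality. Then integrate in $z$, bounding the probability by 1 for $z<e^{-H}$. This gives

$$\mathbb E\max_iZ_i\le\int_0^1(1-e^{-\Pi})+e^{-H}+\kappa e^{-H/2}.\tag{21}$$

Let $\Pi_0(z)=\kappa/(2\sqrt z)$. The function $e^{-\Pi_0}$ is increasing, while $2\sqrt z\,\Pi$ is nonincreasing. Chebyshev's integral inequality for the probability measure $dz/(2\sqrt z)$, together with (20), yields

$$\int_0^1e^{-\Pi_0}\Pi\le(1+e^{-H})\int_0^1e^{-\Pi_0}\Pi_0.$$

By concavity of $v\mapsto1-e^{-v}$,

$$\int_0^1(1-e^{-\Pi})\le\int_0^1\big[1-e^{-\Pi_0}+e^{-\Pi_0}(\Pi-\Pi_0)\big]\le\kappa\Theta(\kappa)+\kappa e^{-H}.\tag{22}$$

*Step 4: Choosing $H$.* We have $W\le e^a\,\mathbb E\max_iZ_i+\mathbb E\max_iL_i\mathbf 1_{J_i^c}$. By (19), (21) and (22),

$$\frac WK\le\Theta(\kappa)+\frac{e^{-H}}\kappa+2e^{-H/2}+\frac{e^{-a/(8H)}}{\sqrt\kappa}.\tag{23}$$

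Take $H=\frac14\sqrt{\ln K}$. The claim is $W/K\le\Theta(\kappa)+4e^{-H/4}$, which is trivial if $H<2$. For $H\ge2$ there are three cases.

- If $a<8H^2$, then $W/K\le e^a/K\le e^{-8H^2}$.
- If $\kappa<e^{-H/2}$, then (17) gives $W/K\le1\le\Theta(\kappa)+e^{-H/4}$.
- Otherwise, the error terms in (23) total at most $3e^{-H/2}+e^{-3H/4}$.

The claim holds in each case. ∎

### C. Proof for Theorem 3

Fix representatives $\mathbf d_1,\dots,\mathbf d_K$, and let $\mathbf v=\mathbf d_i-\mathbf d_k$. Log-concavity and the privacy condition give, for almost every $\mathbf z$,

$$f(\mathbf z)\ge\sqrt{f(\mathbf z-\mathbf v/2)\,f(\mathbf z+\mathbf v/2)}\ge e^{-\epsilon/2}f(\mathbf z-\mathbf v/2).$$

Hence the function $Q(\mathbf z)=\max_{i,k}f\big(\mathbf z-(\mathbf d_i-\mathbf d_k)/2\big)$ has integral at most $e^{\epsilon/2}$.

Put $P_\pm(\mathbf y)=\max_if(\mathbf y\mp\mathbf d_i)$. Since $f$ is even, both functions have integral $W$. Log-concavity gives

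$$Q\Big(\frac{\mathbf y+\mathbf y'}2\Big)\ge\sqrt{P_+(\mathbf y)\,P_-(\mathbf y')}\qquad\text{for all }\mathbf y,\mathbf y'.$$

The Prékopa–Leindler inequality [13] states that nonnegative integrable functions with this property satisfy $\int Q\ge(\int P_+\int P_-)^{1/2}$. Thus $W\le e^{\epsilon/2}$, and (3) proves (10).

For the example, we skew the noise, in the spirit of the asymmetric bit flips of [7]. Take $T=K$ and singleton clusters $\mathbf d_i=\mathbf b+\mathbf e_i$. Let the noise coordinates be independent, with density $\rho(y)$ proportional to $e^{\alpha y}$ for $y\le0$ and to $e^{-\beta y}$ for $y\ge0$. Since $\rho(y-1)/\rho(y)\in[e^{-\alpha},e^\beta]$, the privacy condition holds with $\epsilon=\alpha+\beta$.

The nearest-center rule selects the slot with the largest excess over $\mathbf b$. For any $\theta\in(0,1)$, it is correct whenever $n_i>\theta-1$ and every other $n_k<\theta$. Therefore

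$$1-\bar S\le e^{-\alpha(1-\theta)}+Ke^{-\beta\theta}.$$

Choose $\alpha=(\ln K)^{2/3}$, $\beta=\ln K+2\alpha$ and $\theta=1-\alpha/\beta$. Then $\epsilon=\ln K+3(\ln K)^{2/3}$, and the right side equals $e^{-\alpha^2/\beta}+e^{-\alpha}$, which tends to 0. ∎
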